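\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Em}{\widehat{\mathbb{E}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ncov}{\mathcal{N}_\infty}

\title{Sampled Softmax through a Hinge Loss:\\ Short Proofs of Generalization and Exact Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The softmax loss is expensive when there are many classes. Sampled softmax lowers the cost by scoring only a few classes, drawn from a proposal distribution. \citet{chen2025} construct proposals from an inverted multi-index and support them with a generalization theorem: the expected full loss is at most the empirical sampled loss, plus the Kullback--Leibler (KL) divergence between the proposal and the softmax, plus a covering-number term. We give a shorter proof under the same hypotheses, with slightly smaller constants. On every sample, the sampled loss dominates the positive part of an affine function of the logits, and the mean of that affine function is exactly the full loss minus the KL divergence. No stability or range estimate for the sampled partition function is then needed. The only result we import, apart from Jensen's inequality, is Hoeffding's inequality. We also derive the exact and the faster \texttt{MIDX} sampling distributions from a single cancellation.
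\end{abstract}

\section{Introduction}

Language models, recommenders and extreme classifiers all choose among a very large number of classes. They are usually trained with the softmax loss, whose normalizing constant involves every class. Sampled softmax \citep{bengio2008} estimates this constant from a small importance sample. The learner therefore minimizes one loss and is judged by another, and it is natural to ask how the choice of proposal affects the gap.

\citet{chen2025} address this question in their study of the \texttt{MIDX} sampler. They first factor the softmax along an inverted multi-index (their Theorem~1). Their analysis ends with a generalization bound for arbitrary proposals (their Theorem~13), which is the reason they train codebooks with a divergence objective. We regard this bound as the main theorem, and we reprove the factorization as well.

The original proof of the bound works with the sampled loss throughout. This loss is the logarithm of a random weighted sum of exponentials, and it is estimated three times: for its bias, for its stability under a change of logits, and for its range. Our observation is that a one-sided bound needs only a \emph{lower} bound on the empirical loss. We can therefore remove the exponentials at the start, sample by sample, and apply concentration to what remains, which is a hinge loss.

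The contributions of this paper are the following.
\begin{itemize}
\item We prove the generalization bound at full strength in two short paragraphs (Theorem~\ref{thm:main}). The proof uses no other theorem of this paper and no result of \citet{chen2025}.
\item We obtain both \texttt{MIDX} sampling distributions without expanding the partition function (Theorems~\ref{thm:exact} and~\ref{thm:fast}).
\item We show that the same argument, with a different coefficient, covers the convex hull of the score class with no increase in the covering number (Theorem~\ref{thm:hull}).
\end{itemize}

\section{Related Work}

We discuss samplers for the softmax first, and then the analyses on which our argument draws.

\subsection{Efficient Softmax}
Choosing a group of classes and then a class within it is an old device \citep{goodman2001}. \citet{blanc2018} and \citet{rawat2019} use kernels to construct adaptive proposals. The factorization along an inverted multi-index \citep{babenko2014} is due to \citet{chen2022} and is restated by \citet{chen2025}. More recently, \citet{bendada2026} analyze the bias of two-level samplers, and \citet[Lemma~D.2]{ruiz2026} use an exact factorization over groups. Section~\ref{sec:midx} rests on the familiar cancellation behind such schemes. We claim brevity there, but no new idea.

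\subsection{Bias and Generalization of Sampled Losses}
The closest work is Section~5.4 of \citet{chen2025}, which contains the only earlier proof of the generalization bound that we know. \citet{pu2026} study the bias and variance of sampled softmax by the delta method. For the related contrastive losses, \citet{saunshi2019}, \citet{lei2023} and \citet{whiteley2026} obtain generalization bounds from continuity estimates for the loss. The first of these also uses Jensen's inequality to move an average inside a convex loss.

Each of our ingredients is classical. Equation~\eqref{eq:mean} is the identity underlying the evidence lower bound \citep{neal1998}. Inequality~\eqref{eq:hinge} is a samplewise relative of the fact that an importance-weighted bound dominates the evidence lower bound \citep{burda2016}. The union bound over a cover is standard \citep{anthony1999} and is also used by \citet{chen2025}. What we add is the choice of the function to which concentration is applied.

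\section{Preliminaries}

Let $\mathcal{X}$ be the space of queries and $\mathcal{Y}=\{1,\dots,N\}$ the set of classes. A score function $o:\mathcal{X}\times\mathcal{Y}\to\mathbb{R}$ gives the logits $o_i=o(x,i)$. All functions are assumed measurable, and logarithms are natural.

\subsection{Full Softmax}
The softmax distribution $P_o=(p_i)_i$ at a query $x$, and the loss at a label $y$, are
\[
p_i=\frac{e^{o_i}}{\sum_{j=1}^N e^{o_j}},\qquad \ell_o(x,y)=-\log p_y .
\]

\subsection{Sampled Softmax}
Given $(x,y)$, draw classes $s_1,\dots,s_M$, each with distribution $Q=(q_i)_i$. The proposal $Q$ may depend on $x$ and $y$. Write $\xi=(x,y,s_1,\dots,s_M)$. The sampled loss is
\begin{equation}\label{eq:sampled}
\ell'_o(\xi)=-\log\frac{e^{o_y}}{e^{o_y}+\sum_{j=1}^M e^{o_{s_j}}/(Mq_{s_j})}
=\log\Big(1+\frac1M\sum_{j=1}^M e^{t_j}\Big),
\end{equation}
where
\[
t_j=o_{s_j}-o_y-\log q_{s_j}.
\]
We write $\KL(Q\Vert P_o)=\sum_{i:\,q_i>0}q_i\log(q_i/p_i)$.

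\section{Sampling with Inverted Multi-Index}\label{sec:midx}

\subsection{Inverted Multi-Index}
Fix a query embedding $\bm z$, and let $o_i=\bm z^\top\bm q_i$ for class embeddings $\bm q_i$. Two codebooks $\{\bm c^1_k\}_{k=1}^K$ and $\{\bm c^2_k\}_{k=1}^K$ partition the classes into cells $\Omega_{k_1,k_2}$, some of which may be empty. For $i\in\Omega_{k_1,k_2}$, define the residual $\tilde{\bm q}_i$ by $\bm q_i=[\bm c^1_{k_1}\oplus\bm c^2_{k_2}]+\tilde{\bm q}_i$.

For product quantization, $\oplus$ is concatenation and $\bm z^1,\bm z^2$ are the two blocks of $\bm z$. For residual quantization, $\oplus$ is addition and $\bm z^1=\bm z^2=\bm z$. In both cases,
\begin{equation}\label{eq:split}
o_i=u_{k_1}+v_{k_2}+\tilde o_i,\qquad\text{where}\quad
u_k={\bm z^1}^{\top}\bm c^1_k,\quad v_k={\bm z^2}^{\top}\bm c^2_k,\quad \tilde o_i=\bm z^\top\tilde{\bm q}_i .
\end{equation}

\subsection{Exact MIDX Sampler}
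The sampler draws $k_1$, then $k_2$, then $i\in\Omega_{k_1,k_2}$, with probabilities
\[
P^1(k_1)=\frac{\psi_{k_1}e^{u_{k_1}}}{C},\qquad
P^2(k_2\mid k_1)=\frac{\omega_{k_1,k_2}e^{v_{k_2}}}{\psi_{k_1}},\qquad
P^3(i\mid k_1,k_2)=\frac{e^{\tilde o_i}}{\omega_{k_1,k_2}} .
\]
The normalizing constants are $\omega_{k_1,k_2}=\sum_{j\in\Omega_{k_1,k_2}}e^{\tilde o_j}$, $\psi_{k_1}=\sum_k\omega_{k_1,k}e^{v_k}$ and $C=\sum_k\psi_ke^{u_k}$. An index of weight zero is never drawn, so every stage is well defined.

\begin{theorem}[Theorem 1 of \citealp{chen2025}]\label{thm:exact}
For every $i\in\Omega_{k_1,k_2}$,
\[
p_i=P^1(k_1)\,P^2(k_2\mid k_1)\,P^3(i\mid k_1,k_2).
\]
\end{theorem}

\begin{proof}
The product is the probability that the sampler returns $i$. The factors $\psi$ and $\omega$ cancel, leaving $e^{o_i}/C$ by \eqref{eq:split}. The only distribution proportional to $e^{o_i}$ is the softmax.
\end{proof}

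\subsection{Faster MIDX Sampler}
The faster sampler avoids computing the residual scores.

\begin{theorem}[Theorem 2 of \citealp{chen2025}]\label{thm:fast}
Replace $\omega_{k_1,k_2}$ by $|\Omega_{k_1,k_2}|$ throughout, and $P^3$ by the uniform distribution on the cell. Then the sampler returns $i$ with probability
\[
Q_{\mathrm{midx}}(i)=\frac{e^{o_i-\tilde o_i}}{\sum_j e^{o_j-\tilde o_j}} .
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:exact} to the logits $o_i-\tilde o_i$, whose residual scores are zero.
\end{proof}

\section{Theoretical Analysis}

\subsection{Bias from Softmax Distribution}
We first record how far the faster sampler is from the softmax. The estimate and its argument are those of \citet[Theorem~5 and the proof of Theorem~9]{chen2025}. A proof is included in Appendix~B.1.

\begin{theorem}\label{thm:bias}
Let $Q=Q_{\mathrm{midx}}$ and $r=\max_i|\tilde o_i|$. Then $\KL(Q\Vert P_o)\le 2r$ and $\sum_i p_i^2/q_i\le e^{2r}$.
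\end{theorem}

The first quantity appears in the generalization bound below. The second enters the gradient analysis of \citet{chen2025} through an inequality of \citet{metelli2020}. We do not revisit that analysis or the convergence rates derived from it.

\subsection{Generalization Error Bound}\label{sec:gen}
We now allow an arbitrary proposal and an arbitrary class $\F$ of score functions.

\begin{assumption}\label{ass}
Every $o\in\F$ satisfies $\|o\|_\infty\le B_o$. The proposal is fixed, and all its nonzero probabilities are at least $q_{\min}>0$. The tuples $\xi_1,\dots,\xi_m$ are independent copies of $\xi$, in which $(x,y)$ follows the data distribution.
\end{assumption}

Write $\E f=\E f(\xi)$ and $\Em f=\frac1m\sum_{n=1}^m f(\xi_n)$. Let $\Ncov(\F,\gamma)$ be the least size of a $\gamma$-cover of $\F$ in the supremum norm. By clipping, we may assume that the members of a cover are also bounded by $B_o$. For $\delta\in(0,1)$, put
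\[
\varepsilon(R)=\inf_{\gamma>0}\left(4\gamma+R\sqrt{\frac{\log\Ncov(\F,\gamma)+\log(1/\delta)}{2m}}\right),
\]
where $\gamma$ ranges over the scales at which the covering number is finite.

We use the inequality of \citet[Theorem~2]{hoeffding1963} in the following form. If a fixed function $f$ takes values in an interval of length $R$ and $\eta\in(0,1)$, then
\[
(\E-\Em)f\le R\sqrt{\frac{\log(1/\eta)}{2m}}\qquad\text{with probability at least }1-\eta .
\]

\begin{theorem}[Main theorem]\label{thm:main}
Under Assumption~\ref{ass}, with probability at least $1-\delta$, every $o\in\F$ satisfies
\[
\E\,\ell_o\;\le\;\Em\,\ell'_o+\E\,\KL(Q\Vert P_o)+\varepsilon(R),\qquad R=2B_o+\log\frac1{q_{\min}} .
\]
\end{theorem}

\begin{proof}
Let $a_o=\frac1M\sum_j t_j$ and $h_o=\max\{a_o,0\}$. Since $t_j=\ell_o-\log(q_{s_j}/p_{s_j})$ and $s_j\sim Q$,
\begin{equation}\label{eq:mean}
\E\,a_o=\E\,\ell_o-\E\,\KL(Q\Vert P_o).
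\end{equation}
By \eqref{eq:sampled} and Jensen's inequality, on every sample,
\begin{equation}\label{eq:hinge}
\ell'_o\ge\log(1+e^{a_o})\ge h_o\ge a_o .
\end{equation}
Hence $\E\,\ell_o-\E\,\KL(Q\Vert P_o)-\Em\,\ell'_o\le(\E-\Em)h_o$.

From $t_j=o_{s_j}-o_y-\log q_{s_j}$ we read off that $0\le h_g\le R$ and $|h_o-h_g|\le2\|o-g\|_\infty$ for all score functions $o,g$ bounded by $B_o$. Take a smallest $\gamma$-cover $\mathcal G$, and apply Hoeffding's inequality to $h_g$ for each $g\in\mathcal G$ with $\eta=\delta/|\mathcal G|$. With probability at least $1-\delta$, every $o\in\F$ then satisfies
\[
(\E-\Em)h_o\le4\gamma+\max_{g\in\mathcal G}\,(\E-\Em)h_g\le4\gamma+R\sqrt{\frac{\log(|\mathcal G|/\delta)}{2m}} .
\]
Finally, let $\gamma$ run through a deterministic sequence along which the right side tends to $\varepsilon(R)$. With probability at least $1-\delta$, infinitely many of the corresponding events occur, which gives the claim.
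\end{proof}

Theorem~13 of \citet{chen2025} is the same inequality with $\log(1+1/q_{\min})$ in place of $\log(1/q_{\min})$ and $\log(2/\delta)$ in place of $\log(1/\delta)$. Both changes enlarge the right side, so Theorem~\ref{thm:main} implies it.

\medskip\noindent\textbf{The setting.}
Assumption~\ref{ass} and the loss \eqref{eq:sampled} spell out the setting of the original proof. That proof uses the same proposal and the same draws for a score function and for its neighbor in the cover. Thus $Q$ may be a \texttt{MIDX} proposal computed from a reference model, but neither proof treats a proposal fitted to the same $m$ examples.

The original proof also applies the correction $1/(Mq_{s_j})$ to every draw, as we do. Proposals that never draw the label are covered, since $Q$ may depend on $y$. If the label can be drawn, its correction cannot be omitted. To see this, take $N=10$, $M=1$, $\F=\{0\}$ and $Q$ uniform. The KL term vanishes, yet the mean sampled loss would be $0.9\log 11+0.1\log2<\log10$, and the bound would fail for large $m$.

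\subsection{Comparison of the Proofs}
Table~\ref{tab:compare} sets the two arguments side by side. Both use convexity once: our Jensen step corresponds to the harmonic--geometric mean step of \citet{chen2025}. They use it to bound the bias in expectation, and must afterwards control the fluctuations of the sampled loss itself. We keep the inequality on each sample, so the sampled loss plays no further part once \eqref{eq:hinge} has been applied. Its expectation, its range and its stability are never estimated. Taking the positive part of $a_o$ is what keeps the coefficient of $B_o$ at $2$.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l}
\toprule
Step & \citet{chen2025} & Theorem~\ref{thm:main}\\
\midrule
Function concentrated & logarithm of a sum of exponentials & hinge of an affine function\\
Source of the KL term & estimate of the mean sampled loss & identity \eqref{eq:mean}\\
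Passage to the cover & ratio of two sampled partition functions & read off from $t_j$\\
Range & bound on the sampled partition function & read off from $t_j$\\
Concentration & finite-class bound & the same\\
\bottomrule
\end{tabular}
\caption{The steps of the two proofs.}\label{tab:compare}
\end{table}

\subsection{Averages of Score Functions}
Because $a_o$ is affine in $o$, the argument also applies to ensembles that average logits. This parallels the invariance of Rademacher complexity under convex hulls \citep{bartlett2002}. The proof is in Appendix~B.2.

\begin{theorem}\label{thm:hull}
Suppose that Assumption~\ref{ass} holds and that all proposal probabilities are at most $q_{\max}$. With probability at least $1-\delta$, every $o$ in the convex hull of $\F$ satisfies
\[
\E\,\ell_o\le\Em\,\ell'_o+\E\,\KL(Q\Vert P_o)+\varepsilon(R'),\qquad R'=4B_o+\log\frac{q_{\max}}{q_{\min}},
\]
where $\varepsilon$ is still defined by the covering numbers of $\F$.
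\end{theorem}

For the uniform proposal, $R'=4B_o$ whatever the number of classes.

\section{Conclusion}
The sampled softmax loss dominates a hinge loss whose mean is at least the full loss minus the KL divergence of the proposal. Applying Hoeffding's inequality to this hinge loss over a cover proves the generalization theorem of \citet{chen2025}, with slightly smaller constants. Their two \texttt{MIDX} sampling formulas follow from the cancellation of normalizing constants.

\appendix
\section*{Appendix A. Summary of Notations}
\begin{center}
\begin{tabular}{c|l}
\toprule
Notation & Meaning\\
\midrule
$N,\ M,\ m$ & numbers of classes, draws per example, and examples\\
$o_i,\ \tilde o_i$ & logit and residual score of class $i$\\
$p_i,\ q_i$ & softmax and proposal probabilities\\
$\ell_o,\ \ell'_o$ & full and sampled losses\\
$t_j$ & $o_{s_j}-o_y-\log q_{s_j}$\\
$a_o,\ h_o$ & average of the $t_j$, and its positive part\\
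$\E,\ \Em$ & population and empirical means\\
\bottomrule
\end{tabular}
\end{center}

\section*{Appendix B. Proof Details}

\subsection*{Appendix B.1 Proof of Theorem~\ref{thm:bias}}
By Theorem~\ref{thm:fast}, $p_i$ is proportional to $q_ie^{\tilde o_i}$, so
\[
\frac{p_i}{q_i}=\frac{e^{\tilde o_i}}{\sum_jq_je^{\tilde o_j}} .
\]
The numerator and the denominator both lie in $[e^{-r},e^{r}]$. Hence $\log(q_i/p_i)\le2r$ and $p_i/q_i\le e^{2r}$. Average the first inequality under $Q$ and the second under $P_o$. \qed

\subsection*{Appendix B.2 Proof of Theorem~\ref{thm:hull}}
If $\|g\|_\infty\le B_o$, then $a_g$ takes values in $[-2B_o-\log q_{\max},\ 2B_o-\log q_{\min}]$, an interval of length $R'$. Also $|a_o-a_g|\le2\|o-g\|_\infty$. The second paragraph of the proof of Theorem~\ref{thm:main} therefore applies with $a$ in place of $h$. It shows that, with probability at least $1-\delta$,
\[
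(\E-\Em)a_o\le\varepsilon(R')\qquad\text{for all }o\in\F .
\]
The left side is affine in $o$, so the inequality extends to the convex hull of $\F$. By \eqref{eq:mean} and \eqref{eq:hinge}, which hold for every bounded $o$, the left side is at least $\E\,\ell_o-\E\,\KL(Q\Vert P_o)-\Em\,\ell'_o$. \qed

\end{document}
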